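# The limit law of the minimum profile Hellinger distance estimator in a semiparametric mixture model

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Asymptotic efficiency; bandwidth; minimum profile Hellinger distance; nonnegativity constraint; semiparametric mixture models.

*MSC 2020:* Primary 62G20; secondary 62G05

*Abstract:* We find the limit law of the minimum profile Hellinger distance (MPHD) estimator for a mixture of a parametric density and an unknown symmetric density with unknown centre. We assume identifiability, nonsingular information, smooth components with exponentially bounded tails, and a kernel bandwidth proportional to $n^{-\beta}$. For $1/5\le\beta<1/3$, the estimator is asymptotically normal on the root-$n$ scale about an explicit centre. This centre contains a bias caused by the nonnegativity of the unknown density, and it yields a necessary and sufficient condition for a centred normal limit. For $1/3<\beta<1/2$, the estimator is never root-$n$ consistent. For two normal components and $1/4<\beta<1/3$, it is efficient exactly when the variance of the unknown component is at least $2\beta$ times that of the parametric one. In this range of $\beta$, relaxing the nonnegativity constraint removes the bias for every density satisfying our conditions.

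## 1. INTRODUCTION

We study the mixture

$$h(x)=\pi f_0(x;\xi)+(1-\pi)f(x-\mu),\qquad x\in\mathbb R,\tag{1}$$

in which the family $f_0$ is given, $f$ is an unknown even density, and $\theta=(\pi,\xi,\mu)$ is to be estimated. When $\xi$ is known, (1) reduces to

$$h(x)=\pi f_0(x)+(1-\pi)f(x-\mu).\tag{2}$$

Model (2) was introduced for multiple testing by Bordes, Delmas, & Vandekerkhove (2006). Asymptotically normal estimators for it were given by Bordes & Vandekerkhove (2010) and Maiboroda & Sugakova (2011). For model (1), Ma & Yao (2015) studied identifiability and derived an efficient estimator from estimating equations. See Xiang, Yao, & Yang (2019) for a review.

Xiang, Yao, & Wu (2014) proposed the MPHD estimator, which fits (1) to a kernel density estimate $\hat h$ in Hellinger distance. The approach goes back to Beran (1977, 1978), and a general theory of its profile version is in Wu & Karunamuni (2015). Theorem 3 of Xiang, Yao, & Wu (2014) asserts a centred normal limit in model (2) for bandwidths $b\to0$ with $nb^2\to\infty$, and the authors conjecture an extension to model (1) whenever it is identifiable. That theorem assumes differentiability properties of the profiled density which are not verified in any example. Its proof also discards a remainder $o_p(\|\hat h^{1/2}-h^{1/2}\|)$, although this norm is much larger than $n^{-1/2}$.

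In this article we determine the behaviour of the same estimator in the general model (1). We work under conditions (C1)–(C4) below, which concern only the component densities, the parameter set and the kernel, with $b=b_0n^{-\beta}$.

- For $1/5\le\beta<1/3$, we obtain a normal limit with explicit centre and covariance, even when $f$ vanishes on a set of positive measure.
- In that range we give a necessary and sufficient condition for a centred normal limit. Identifiability is not enough, even in model (2) with normal components.
- For $1/3<\beta<1/2$, root-$n$ consistency always fails.
- For $1/4<\beta<1/3$, a relaxed estimator has a centred normal limit with no further condition on $f$.

The constraint $f\ge0$ produces a one-sided integral functional of $\hat h$. Poissonization is the established tool for such functionals; see Giné, Mason, & Zaitsev (2003) and Lee, Song, & Whang (2013), from which we take this idea. Here the functional also involves a reflection about an estimated centre.

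Section 2 defines the estimator and states the results. Section 3 applies them to a normal parametric component, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2. MPHD ESTIMATION

### 2.1. The Estimator and the Conditions

Let $\mathscr F$ be the class of even densities and let $\Theta\subset(0,1)\times\mathbb R^q\times\mathbb R$, where $q=0$ gives model (2). Write

$$a_\theta=\pi f_0(\cdot;\xi),\qquad h_{\theta,l}=a_\theta+(1-\pi)l(\cdot-\mu).$$

The observations $X_1,\dots,X_n$ are i.i.d. with density $h=h_{\theta_0,f}$. Put $K_b=K(\cdot/b)/b$ and $\hat h=n^{-1}\sum_iK_b(\cdot-X_i)$. The MPHD estimator $\hat\theta$ is the first member of any measurable pair $(\hat\theta,\hat f)\in\Theta\times\mathscr F$ that minimizes $\|h_{\theta,l}^{1/2}-\hat h^{1/2}\|^2$ to within $n^{-2}$. Here $\|\cdot\|$ is the $L_2$ norm.

Let $a=a_{\theta_0}$ and $u=h-a$. For a function $g$, write $g^*(x)=g(2\mu_0-x)$, so that $u^*=u$. Let $\int_+$ denote integration over $(\mu_0,\infty)$, and let $\mathbf e_\pi,\mathbf e_\mu$ be the coordinate vectors for $\pi$ and $\mu$. Define

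$$\bar h=h+h^*,\qquad m=\frac{hh^*}{\bar h},\qquad \mathcal Sg=\frac{h^*g+hg^*}{\bar h},$$

$$\dot h=\nabla_\theta a_\theta\big|_{\theta_0}-u'\mathbf e_\mu,\qquad D=\dot h-\dot h^*,\qquad k=\frac{\dot h}{h}+\frac{\dot h^*}{h^*},$$

$$J=\int_+\frac{DD^T}{\bar h},\qquad \psi=J^{-1}\frac{D}{\bar h}-\pi_0\mathbf e_\pi .$$

Note that $\mathcal Su=u$ and $\mathcal S\dot h=mk$. We use the following conditions.

**(C1)** $\Theta$ is compact, $\theta_0$ is an interior point, and $\xi\mapsto f_0(\cdot;\xi)$ is continuous in $L_1$. If $h_{\theta,l}=h$ with $(\theta,l)\in\Theta\times\mathscr F$, then $\theta=\theta_0$.

**(C2)** For $\xi$ near $\xi_0$, we have $f_0>0$ and $f_0(x;\xi)+h(x)\le Ce^{-|x|/C}$. The partial derivatives of orders one to three of $\log f_0(x;\xi)$ and $\log h(x)$ are continuous and bounded by $C(1+|x|)^C$.

**(C3)** The coordinates of $D$ are linearly independent, that is, $J$ is nonsingular.

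**(C4)** $K$ is an even density supported in $[-1,1]$ with a Lipschitz derivative on $\mathbb R$, and $b=b_0n^{-\beta}$ for a constant $b_0>0$.

No lower bound is placed on $f$, which may have compact support.

### 2.2. The Centring and the Covariance

Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. Write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$, and put

$$\Psi(z)=E(z+Z)_-=\phi(z)-z\Phi(-z),$$

$$\omega=(nb)^{-1/2},\qquad R=\int K^2,\qquad \sigma=(Rm)^{1/2},\qquad B=K_b*h-h.$$

Define

$$\Lambda_n(\delta)=\int_+\frac{D(B-B^*)}{\bar h}-J\delta-\int_+k\,\omega\sigma\,\Psi\!\left(\frac{u+\mathcal SB-mk^T\delta}{\omega\sigma}\right).\tag{3}$$

The first term is the usual smoothing bias. The last comes from the constraint: the natural estimate of $u(x)$ has standard deviation about $\omega\sigma(x)$, and truncating it at zero adds mass.

Since $\Psi'(z)=-\Phi(-z)$, the Jacobian of $-\Lambda_n$ is symmetric and satisfies

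$$J\le-\nabla\Lambda_n\le J+\int_+mkk^T.\tag{4}$$

Hence $\Lambda_n$ has a unique zero $\delta_n$.

Let $\mathcal Z=\{x>\mu_0:u(x)=0\}$. Put $B_0=\frac12b_0^{5/2}h''\int y^2K(y)\,dy$ if $\beta=1/5$, and $B_0=0$ if $\beta>1/5$. With $z_t=(\mathcal SB_0-mk^Tt)/\sigma$, let $t_*$ be the zero of

$$\Lambda(t)=\int_+\frac{D(B_0-B_0^*)}{\bar h}-Jt-\int_{\mathcal Z}k\sigma\Psi(z_t),$$

which exists and is unique for the same reason.

Finally, let $(Z_0,Z_y)$ be a standard bivariate normal pair with correlation $K*K(y)/R$, and set

$$c(z)=R\int_{-2}^2\operatorname{Cov}\{(z+Z_0)_-,(z+Z_y)_-\}\,dy\ \ge 0,$$

$$H=J+\int_{\mathcal Z}mkk^T\Phi(-z_{t_*}),\qquad V=J+\int_{\mathcal Z}mkk^Tc(z_{t_*}).$$

### 2.3. Asymptotic Results

Our main theorem gives the limit law in model (1).

**Theorem 1.** *Suppose that (C1)–(C4) hold and $1/5\le\beta<1/3$. Then $\delta_n/\omega\to t_*$ and*

$$n^{1/2}(\hat\theta-\theta_0-\delta_n)\xrightarrow{d}N\big(0,\;H^{-1}VH^{-1}-\pi_0^2\mathbf e_\pi\mathbf e_\pi^T\big).$$

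*If $f>0$ almost everywhere, then $H=V=J$ and*

$$n^{1/2}(\hat\theta-\theta_0-\delta_n)=n^{-1/2}\sum_{i=1}^n\psi(X_i)+o_p(1).\tag{5}$$

**Remark 1.** If $f>0$ almost everywhere, $\psi$ is the efficient influence function; compare Ma & Yao (2015). To see this, move $\theta$ in a direction $w$, multiply $u$ by $1+t\zeta$ with $\zeta=\zeta^*$ smooth and compactly supported, and renormalize. The score of this submodel is $g-\int gh$, where $g=(\dot h^Tw+\zeta u)/h$. The derivative of the parameter along it is $w-\pi_0\mathbf e_\pi\int gh=\int\psi gh$. Moreover, each coordinate of $D/\bar h=(\dot h-mk)/h$ is an $L_2(h)$ limit of such functions $g$.

The next theorem says exactly when the centring can be dropped.

**Theorem 2.** *Under the conditions of Theorem 1, the following hold.*

1. *$|\delta_n|\asymp|\Lambda_n(0)|$. The sequence $n^{1/2}(\hat\theta-\theta_0)$ is tight if and only if $n^{1/2}\Lambda_n(0)$ is bounded. It has a centred normal limit if and only if $n^{1/2}\Lambda_n(0)\to0$.*

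2. *If $\beta>1/4$, then $n^{1/2}\Lambda_n(0)=-\Delta_n+o(1)$, where*
$$\Delta_n=b^{-1/2}\int_+k\,\sigma\,\Psi\!\left(\frac{u}{\omega\sigma}\right).$$
*In this case $\Delta_n\to0$ implies that $f>0$ almost everywhere and that $\hat\theta$ is efficient. A sufficient condition for $\Delta_n\to0$ is*
$$\int_+|k|\,m^{(1+\gamma)/2}u^{-\gamma}<\infty\quad\text{for }\gamma=\frac{\beta}{1-\beta}.\tag{6}$$

3. *If $\beta>1/5$ and $f$ vanishes on a set of positive measure, then $(nb)^{1/2}(\hat\theta-\theta_0)\xrightarrow{p}t_*\ne0$. In model (2), the $\pi$ coordinate of $t_*$ is negative.*

The upper limit $1/3$ for $\beta$ cannot be raised.

**Theorem 3.** *Suppose that (C1)–(C4) hold and $1/3<\beta<1/2$. Then $n^{1/2}|\hat\theta-\theta_0|\to\infty$ in probability.*

The bias $\Delta_n$ can be removed by letting the unknown component take slightly negative values. Put $a_\theta^\mu=a_\theta(2\mu-\cdot)$ and

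$$\tilde a_\theta=a_\theta-\frac{a_\theta a_\theta^\mu}{a_\theta+a_\theta^\mu}.$$

Consider the densities $\tilde a_\theta+v$, where $v\ge0$ is symmetric about $\mu$, $\theta\in\Theta$ and $|\theta-\hat\theta|\le1/\log n$. Let $\tilde\theta$ minimize their squared Hellinger distance from $\hat h$ to within $n^{-2}$.

**Theorem 4.** *Suppose that (C1)–(C4) hold and $1/4<\beta<1/3$. Then*

$$n^{1/2}(\tilde\theta-\theta_0)=n^{-1/2}\sum_{i=1}^n\psi(X_i)+o_p(1).$$

## 3. EXAMPLES

In this section $f_0(\cdot;\xi)$ is the $N(0,\xi^2)$ density, with $\xi>0$ known or unknown. We assume that $\mu_0\ne0$, that $\Theta$ is compact with $\theta_0$ in its interior, and that (C4) holds.

**Corollary 1.** *Let $f$ be the $N(0,\kappa\xi_0^2)$ density, and exclude the case $\kappa=1$, $\pi_0>1/2$. Let $1/4<\beta<1/2$ with $\beta\neq1/3$. Then $\hat\theta$ is root-$n$ consistent if and only if*

$$\beta<1/3\quad\text{and}\quad\kappa\ge2\beta,$$

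*and in that case it is efficient. If $\beta<1/3$ and $\kappa<2\beta$, then*

$$|\hat\theta-\theta_0|=n^{-(1-\beta)/(2-\kappa)+o_p(1)}.$$

Cases I and II in the simulations of Xiang, Yao, & Wu (2014) have $\kappa=1$ and $\pi_0=0.3$. There the estimator is efficient for every $\beta\in(1/4,1/3)$. Their Cases IV and V have $\kappa=1/4$. For the same bandwidths the error is then $n^{-4(1-\beta)/7+o_p(1)}$, so the conclusion of their Theorem 3 fails.

**Corollary 2.** *Let $f$ be three times continuously differentiable with compact support, and let $1/5<\beta<1/3$. Then $(nb)^{1/2}(\hat\theta-\theta_0)$ converges in probability to a nonzero constant.*

In both examples, Theorem 4 restores the root-$n$ rate when $1/4<\beta<1/3$.

## 4. DISCUSSION

Under (C1)–(C4), the asymptotic normality conjectured for model (1) holds for $1/5\le\beta<1/3$ after an explicit recentring. Without recentring it holds exactly under the condition in Theorem 2. Apart from smoothing bias, there are two obstacles. One is the constraint $f\ge0$, which matters when $f$ is light-tailed relative to $f_0$. The other is the noise in $\hat h'$, which enters through the unknown centre of symmetry and dominates when $\beta>1/3$.

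Our conditions replace the hypotheses of Xiang, Yao, & Wu (2014) on the profiled density, and we do not claim that they follow from those hypotheses. We have not treated $\beta=1/3$, $\beta<1/5$, random bandwidths, polynomial tails or discontinuous $f$.

## APPENDIX

**Conventions.** Throughout, (C1)–(C4) hold, $\beta\in[1/5,1/2)\setminus\{1/3\}$, and $n$ is large. We write $\tilde O(x_n)$ for a quantity bounded in modulus by $x_n(\log n)^C$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$. Put

$$s=h^{1/2},\quad e=\hat h^{1/2}-s,\quad \varepsilon=\hat h-K_b*h,\quad \delta=\theta-\theta_0,\quad \lambda_n=\omega^2b^{-1/2}=n^{-1/2}(nb^3)^{-1/2}.$$

Let $\mathcal N$ be the ball about $\theta_0$ of radius $\omega(\log n)^{C_1}$ if $\beta<1/3$, with $C_1$ chosen in Lemma 5. If $\beta>1/3$, take the radius to be $n^{-1/2}\log n$. In either case the radius is $\tilde O(\omega)$ and at most $b$. Also $b^2=O(\omega)$, and $\omega^2+\omega b$ is smaller than $n^{-1/2}$ by a power of $n$.

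Let $I=[\mu_0-\log^2n,\mu_0+\log^2n]$. W.o.p. all observations lie in $I$ at distance more than 1 from its ends. By (C2), the parts of the integrals below that lie outside $I$ are $O(n^{-A})$ for every $A$, so we restrict integrals to $I$. Within distance 1 of $I$, the derivatives of $h$ and $a_\theta$ up to order three are $\tilde O(h)$ and $\tilde O(a_\theta)$, respectively. Pointwise bounds are uniform over this set and over $\theta\in\mathcal N$.

Lemmas 1–4 are proved for a sample of Poisson$(n)$ size $N$, with $\hat h$ still normalized by $n$. The symbol $E$ refers to this model. Since $P(N=n)\asymp n^{-1/2}$, each statement that holds w.o.p. also holds for the original sample. All variables whose expectations we take have moments bounded by powers of $n$, so the exceptional events contribute negligibly to these expectations.

**Lemma 1.** *W.o.p., $e$ and $\varepsilon$ are $\tilde O(\omega)$, and $\varepsilon'$ and (almost everywhere) $e'$ are $\tilde O(\omega/b)$.*

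*Proof.* For a fixed Lipschitz function $L$ with compact support, Bernstein's inequality on a grid of polynomial size gives, w.o.p.,

$$\frac1{nb}\sum_iL\Big(\frac{x-X_i}b\Big)=L_b*h(x)+\tilde O(\omega s+\omega^2).\tag{7}$$

Take $L=K$ and $L=K'$, and note that $B$ and $B'$ are $\tilde O(b^2h)$. This gives the bounds on $\varepsilon$ and $\varepsilon'$, as well as

$$\hat h-h=\tilde O(\omega s+\omega^2),\qquad \hat h'-h'=\tilde O\{(\omega s+\omega^2)/b\}.$$

The first of these implies $e=\tilde O(\omega)$.

Call $x$ *high* if $s(x)\ge\omega(\log n)^C$, with $C$ large enough that the $\tilde O(\omega)$ errors at hand are at most $s(x)/2$. Call it *low* otherwise. At high points, the bound on $e'$ follows from $e'=\hat h'/(2\hat h^{1/2})-h'/(2s)$.

Since $K\ge0$ and $K'$ is Lipschitz, $K'^2\le CK$. The Cauchy–Schwarz inequality and (7), applied to a majorant of $1_{[-1,1]}$, give

$$\frac1{nb}\sum_i\Big|K'\Big(\frac{x-X_i}b\Big)\Big|=\tilde O\{\hat h^{1/2}(s+\omega)\}.\tag{8}$$

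Thus $\hat h^{1/2}$ is Lipschitz, and $e'=\tilde O(\omega/b)$ at low points too. We set $(\hat h^{1/2})'=0$ where $\hat h=0$. ■

**Lemma 2.** *Let $\{F_\gamma\}$ be at most $n^C$ random functions on $I$. Suppose that $F_\gamma(x)$ depends only on the observations within $3b$ of $x$ or $2\mu_0-x$. Suppose also that w.o.p. $\sup|F_\gamma|\le T_\gamma$ for all $\gamma$, with $T_\gamma$ nonrandom. Then w.o.p., for all $\gamma$,*

$$\int(F_\gamma-EF_\gamma)=\tilde O(b^{1/2}T_\gamma+n^{-2}).$$

*Proof.* Truncate $F_\gamma$ at $\pm T_\gamma$ and split $I$ into the blocks $\{jb\le|x-\mu_0|<(j+1)b\}$. There are $\tilde O(1/b)$ block integrals, each bounded by $2bT_\gamma$. Those with indices in one residue class modulo 8 are independent. Apply Hoeffding's inequality and a union bound. ■

**The two-point problem.** For $a_i,g_i\ge0$, consider

$$\min_{v\ge0}\ \sum_{i=1}^2\{(a_i+v)^{1/2}-g_i^{1/2}\}^2.$$

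The objective is strictly convex unless $g_1=g_2=0$, in which case it is strictly increasing. So the minimizer $v$ is unique, and $v\le\max g_i$. Put $p_i=a_i+v$ and $r_i=g_i^{1/2}-p_i^{1/2}$. We need three facts.

First, if $a_1,a_2>0$, the optimality condition is

$$r_1p_2^{1/2}+r_2p_1^{1/2}\le0,\quad\text{with equality if }v>0.\tag{9}$$

Second, suppose in addition that $s_i>0$, $|g_i^{1/2}-s_i|\le\rho$ and $|r_i|\le\rho$. Then

$$g_i-p_i=2s_ir_i+O(\rho^2),\qquad v=\bar v_++O(\rho^2),\qquad \bar v=\frac{s_2^2(g_1-a_1)+s_1^2(g_2-a_2)}{s_1^2+s_2^2}.\tag{10}$$

The first relation follows by factoring $g_i-p_i$. It gives

$$\bar v-v=\frac{2s_1s_2}{s_1^2+s_2^2}(s_2r_1+s_1r_2)+O(\rho^2).$$

By (9), this is at most $O(\rho^2)$, and it is $O(\rho^2)$ in modulus if $v>0$. This proves the second relation.

Third, $r_1$ is a continuous, positively homogeneous, semialgebraic function of $w=(a_1^{1/2},a_2^{1/2},g_1^{1/2},g_2^{1/2})$. A continuous semialgebraic function on a compact cube is Hölder continuous, by the Łojasiewicz inequality (Bochnak, Coste, & Roy, 1998, Corollary 2.6.7). Hence, for some $\alpha\in(0,1]$,

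$$|r_1(w)-r_1(\tilde w)|\le CS^{1-\alpha}|w-\tilde w|^\alpha\quad\text{on }[0,S]^4.\tag{11}$$

Apply the two-point problem to the values of $a_\theta$ and $\hat h$ at $x$ and $2\mu-x$. This defines functions $v_\theta$, $p_\theta=a_\theta+v_\theta$ and $r_\theta=\hat h^{1/2}-p_\theta^{1/2}$. The quantity

$$M(\theta)=\int r_\theta^2$$

is the squared profile distance when the total mass of the fit is left free. Define also

$$\eta_\theta=B-\dot h^T\delta+\varepsilon(\cdot+\delta_\mu),\qquad W(\theta)=\int r_\theta e',$$

$$G(\theta)=\int_+\Big\{\frac D{\bar h}(\eta_\theta-\eta_\theta^*)-k\,(u+\mathcal S\eta_\theta)_-\Big\},$$

where $\delta_\mu=\mu-\mu_0$.

**Lemma 3.** *W.o.p., $r_\theta=\tilde O(\omega)$ and*

$$\nabla M(\theta)=-\tfrac12G(\theta)+2W(\theta)\mathbf e_\mu+\tilde O(\omega^2).$$

*Proof.* Taylor's formula gives

$$(h-a_\theta)(x+\delta_\mu)=u(x)-\dot h(x)^T\delta+\tilde O\{\omega^2h(x)\}.\tag{12}$$

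The points $x+\delta_\mu$ and $2\mu_0-x+\delta_\mu$ are reflections of each other about $\mu$. Using the trial value $v=u(x)$ for this pair, (12) and Lemma 1 show that $r_\theta=\tilde O(\omega)$. Consequently $p_\theta^{1/2}=s+\tilde O(\omega)$.

Write $M$ as the integral over $z>0$ of the two-point minimum at $\mu\pm z$. The minimizer is unique and $a_\theta>0$, so the envelope theorem gives

$$\nabla M=\int r_\theta\Big\{2(\hat h^{1/2})'\mathbf e_\mu-\frac{\nabla_\theta a_\theta+a_\theta'\mathbf e_\mu}{p_\theta^{1/2}}\Big\}.$$

In the fraction, we may replace $\theta$ by $\theta_0$ in the numerator and $p_\theta^{1/2}$ by $s$, with error $\tilde O(\omega)$. At high points this holds because the relative error in the denominator is $\tilde O(\omega/s)$. At low points both fractions are $\tilde O(\omega)$, because $a_\theta\le p_\theta$ and $a\le h$. Since $2(\hat h^{1/2})'=h'/s+2e'$, the first relation in (10) yields

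$$\nabla M=-\frac12\int\frac{\dot h}h(\hat h-p_\theta)+2W\mathbf e_\mu+\tilde O(\omega^2).\tag{13}$$

By (12), $(\hat h-a_\theta)(\cdot+\delta_\mu)=u+\eta_\theta+\tilde O(\omega^2)$. Apply (10) with $s_1=s(x)$ and $s_2=s^*(x)$ to obtain

$$(\hat h-p_\theta)(\cdot+\delta_\mu)=\frac h{\bar h}(\eta_\theta-\eta_\theta^*)-(u+\mathcal S\eta_\theta)_-+\tilde O(\omega^2).$$

This is $\tilde O(\omega)$, and shifting $\dot h/h$ by $\delta_\mu$ changes it by $\tilde O(\omega)$. Substitute in (13) and fold the integral about $\mu_0$. ■

**Lemma 4.** *Uniformly over $\theta,\theta'\in\mathcal N$:*

(a) *$EG(\theta)=\Lambda_n(\delta)+\tilde O(\omega^2+\omega b)$ and $EW(\theta)=\tilde O(\omega^2)$;*

(b) *w.o.p., $(G-EG)(\theta)=\tilde O(n^{-1/2})$ and $W(\theta)=\tilde O(\lambda_n)$;*

(c) *if $\beta<1/3$, then w.o.p. $(G-EG)(\theta)-(G-EG)(\theta')=\tilde O(b^{1/2}|\theta-\theta'|+n^{-1})$.*

*Proof.* (a) For $x>\mu_0+b$, the two values of $\varepsilon$ in $\mathcal S\eta_\theta(x)$ are independent. Thus $\mathcal S\eta_\theta(x)$ has mean $\mathcal SB-mk^T\delta$ and standard deviation $\omega\sigma\{1+\tilde O(b)\}$. Up to a constant, it is a Poisson sum with jumps $O(\omega^2)$.

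For independent centred variables $Y_i$, the Wasserstein-1 distance between $\sum Y_i$ and the normal law with the same mean and variance is at most $\sum E|Y_i|^3/\sum EY_i^2$ (Goldstein, 2010). By infinite divisibility, the distance for $\mathcal S\eta_\theta(x)$ is therefore $O(\omega^2)$. Since $t\mapsto t_-$ is Lipschitz, we obtain the last integrand in (3) with error $\tilde O(\omega^2+\omega b)$. The interval $(\mu_0,\mu_0+b]$ contributes an error $\tilde O(\omega b)$, and the linear part of $G$ gives the other two terms of (3).

For $W$, the interval $|x-\mu|\le b$ contributes $\tilde O(\omega^2)$. Fix any other $x$. Condition on the observations outside $[x-b,x+b]$ and on the distances $d_i=|X_i-x|$ of those inside; call this information $\mathcal F_x$. Because $K$ is even, $\hat h(x)$ and $r_\theta(x)$ are $\mathcal F_x$-measurable. The sign of $X_i-x$ has conditional mean

$$\frac{h(x+d_i)-h(x-d_i)}{h(x+d_i)+h(x-d_i)}=d_i\frac{h'(x)}{h(x)}+\tilde O(b^3).$$

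With $L(y)=-yK'(y)$, it follows that

$$E\{\hat h'(x)\mid\mathcal F_x\}=\frac{h'(x)}{h(x)}\cdot\frac1{nb}\sum_iL(d_i/b)+\tilde O(b^2)\frac1{nb}\sum_i|K'(d_i/b)|.$$

The function $L$ is even and has integral one. At high points, (7) and (8) show that the right side is $h'+\tilde O(\omega s)$. At low points, (8) shows that it is $\tilde O(\omega\hat h^{1/2})$. In both cases $E\{e'(x)\mid\mathcal F_x\}=\tilde O(\omega)$ w.o.p. Hence $E\{r_\theta(x)e'(x)\}=\tilde O(\omega^2)$.

(b), (c) W.o.p. the integrands of $G$ and $W$ are $\tilde O(\omega)$ and $\tilde O(\omega^2/b)$, respectively. The former is Lipschitz in $\theta$ with constant $\tilde O(1+\omega/b)$, which is $\tilde O(1)$ when $\beta<1/3$. Apply Lemma 2 to the points, or pairs of points, of a sufficiently fine grid of polynomial size. The bounds extend to $\mathcal N$ because $G$ and $EG$ are Lipschitz, and $W$ is Hölder by (11), with constants polynomial in $n$. ■

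The last lemma concerns the original sample.

**Lemma 5.** *W.o.p., $\hat\theta-\theta_0=\tilde O(\omega)$, and there is $\check\theta=\hat\theta+\tilde O(\omega^2)$ such that $M(\check\theta)\le\inf_{\mathcal N}M+n^{-2}$. If $\beta<1/3$ and $C_1$ is large, then $\check\theta\in\mathcal N$.*

*Proof.* Comparison with the true pair and Lemma 1 show that $\|h_{\hat\theta,\hat f}^{1/2}-\hat h^{1/2}\|$ and $\|h_{\hat\theta,\hat f}-h\|_1$ are $\tilde O(\omega)$.

Suppose that $\|h_{\theta_j,l_j}-h\|_1\to0$ and $\theta_j\to\theta$. Then $h-a_\theta$ is nonnegative and symmetric about $\mu$, so $\theta=\theta_0$ by (C1). Compactness therefore puts $\hat\theta$ in any given neighbourhood of $\theta_0$.

In a small neighbourhood, put $g=(h-a_\theta)(\cdot+\delta_\mu)$. Since $h_{\theta,l}-a_\theta$ is symmetric about $\mu$, (C2) and (C3) give

$$2\|h_{\theta,l}-h\|_1\ge\|g-g^*\|_1=\|D^T\delta\|_1+O(|\delta|^2)\ge|\delta|/C.$$

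This proves the first claim.

Let $\hat\varrho=\int(h_{\hat\theta,\hat f}\hat h)^{1/2}=1-\tilde O(\omega^2)$ and $\check\theta=(\hat\varrho^2\hat\pi,\hat\xi,\hat\mu)$. The trial function $\hat\varrho^2h_{\hat\theta,\hat f}$ gives $M(\check\theta)\le1-\hat\varrho^2$. For $\theta\in\mathcal N$, we have $\int p_\theta=1+\tilde O(\omega)$, so $p_\theta/\int p_\theta$ belongs to the model. Its affinity $\varrho$ with $\hat h$ is thus at most $\hat\varrho+n^{-2}/2$. Finally,

$$M(\theta)\ge\min_{t}(t^2-2t\varrho+1)=1-\varrho^2\ge1-\hat\varrho^2-n^{-2}.\qquad■$$

**Proof of Theorem 1.**

*Step 1: the centring.* We have $B/\omega\to B_0$ pointwise, with an exponentially decreasing envelope. Dominated convergence gives $\Lambda_n(\omega t)/\omega\to\Lambda(t)$ for each $t$. By (4),

$$|\delta_n/\omega-t_*|\le C|\Lambda_n(\omega t_*)|/\omega\to0.$$

Dominated convergence also shows that $-\nabla\Lambda_n\to H$ along every sequence with $\delta/\omega\to t_*$. Put $\theta_n=\theta_0+\delta_n$. By Lemma 4, w.o.p. and in both sampling models,

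$$G(\theta)=G(\theta_n)+\Lambda_n(\delta)+\tilde O(b^{1/2}|\theta-\theta_n|)+o(n^{-1/2})\quad\text{on }\mathcal N.\tag{14}$$

*Step 2: the Poisson limit.* Write $G^N$ and $G^n$ for $G$ in the two models. Lemma 4 gives $EG^N(\theta_n)=o(n^{-1/2})$. Let $F(x)$ be the integrand of $G^N(\theta_n)$. Its values at points of $(\mu_0,\infty)$ more than $2b$ apart are independent, so

$$n\operatorname{Var}G^N(\theta_n)=\int_+\int_{-2}^2\omega^{-2}\operatorname{Cov}\{F(x),F(x+by)\}\,dy\,dx,$$

where $F$ is taken to be zero outside its range of integration. The integrand is dominated by $C(1+|x|)^C\bar h(x)$.

Fix $x>\mu_0$ and $y$. The two fields

$$\omega^{-1}\{\eta_{\theta_n}-\eta_{\theta_n}^*\}\quad\text{and}\quad\omega^{-1}\mathcal S\eta_{\theta_n},$$

centred and evaluated at $x$ and $x+by$, are jointly asymptotically normal with bounded fourth moments. Their limiting covariance functions are $\bar h(x)K*K(y)$ and $m(x)K*K(y)$. The cross-covariances vanish in the limit, since they are proportional to $h^*h-hh^*$.

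If $u(x)>0$, the negative part in $F/\omega$ tends to zero in $L_2$. If $u(x)=0$, then $u'(x)=0$, so $u(x+by)=O(b^2)$. At a density point of $\mathcal Z$ we also have $u''(x)=0$, so $u(x+by)=o(b^2)=o(\omega)$. For almost every $x\in\mathcal Z$, the two negative parts therefore converge in law to $\sigma(z_{t_*}+Z_0)_-$ and $\sigma(z_{t_*}+Z_y)_-$. As $\int K*K=1$, we conclude that $n\operatorname{Var}G^N(\theta_n)\to V$.

The centred block integrals of $n^{1/2}F$ are 2-dependent, and their third absolute moments sum to $\tilde O(b^{1/2})$. For a standardized sum of centred 2-dependent variables, the Kolmogorov distance from the normal law is at most a constant times the sum of the third absolute moments (Chen & Shao, 2004, Theorem 2.6). Hence

$$n^{1/2}G^N(\theta_n)\xrightarrow{d}N(0,V).\tag{15}$$

*Step 3: removing the Poisson sample size.* Construct both samples from one i.i.d. sequence, with $N$ independent of it. Put $Y=(N-n)/n^{1/2}$ and $\theta'=\theta_n+\pi_0Yn^{-1/2}\mathbf e_\pi$.

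Given $N$, the difference between the two density estimates has mean $Yn^{-1/2}K_b*h$ and pointwise variance $O(|N-n|/(n^2b))$. Since $\pi_0\dot h^T\mathbf e_\pi=a$ and $nb^2$ grows as a power of $n$,

$$\eta^N_{\theta'}=\eta^n_{\theta_n}+Yn^{-1/2}u+\text{remainder},$$

where the remainder has $L_1(I)$ norm $O_p(n^{-1/2-\epsilon})$ for some $\epsilon>0$. The term $Yn^{-1/2}u$ cancels from $\eta-\eta^*$, and it affects $(u+\mathcal S\eta)_-$ only where $u=\tilde O(\omega)$. Therefore $G^N(\theta')=G^n(\theta_n)+o_p(n^{-1/2})$. Applying (14) to $G^N(\theta')$ gives

$$n^{1/2}G^N(\theta_n)=n^{1/2}G^n(\theta_n)+\pi_0YH\mathbf e_\pi+o_p(1).\tag{16}$$

The first two terms on the right are independent, and $Y$ is asymptotically standard normal. Dividing characteristic functions in (15) and (16) yields

$$U_n:=n^{1/2}G^n(\theta_n)\xrightarrow{d}N\big(0,\;V-\pi_0^2H\mathbf e_\pi\mathbf e_\pi^TH\big).$$

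*Step 4: the minimizer.* Since $\beta<1/3$, Lemmas 3 and 4 give $-2\nabla M=G+o(n^{-1/2})$ on $\mathcal N$, w.o.p. Integrate along the segment from $\theta_n$ to $\check\theta$, using (4), (14) and Lemma 5. With $w=\check\theta-\theta_n$,

$$2n^{-2}\ge\tfrac12w^TJw-o(|w|^2)-O_p(n^{-1/2})|w|.$$

Thus $w=O_p(n^{-1/2})$. The same integration gives, uniformly for bounded $t$,

$$2n\{M(\theta_n+n^{-1/2}t)-M(\theta_n)\}=\tfrac12t^THt-t^TU_n+o_p(1).$$

It follows that $n^{1/2}(\check\theta-\theta_n)=H^{-1}U_n+o_p(1)$. As $\hat\theta-\check\theta=o_p(n^{-1/2})$, the limit law follows.

Now suppose that $\mathcal Z$ is a null set. Step 2 shows that the nonlinear part of $n^{1/2}G^N(\theta_n)$ has variance tending to zero. The linear part is a centred Poisson sum of a function that converges to $D/\bar h$ in $L_2(h)$. Also $\int Dh/\bar h=\pi_0J\mathbf e_\pi$. Hence

$$n^{1/2}G^N(\theta_n)=n^{-1/2}\sum_{i\le n}J\psi(X_i)+\pi_0YJ\mathbf e_\pi+o_p(1),$$

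and (16) gives (5). ■

**Proof of Theorem 2.** Part 1 follows from (4) and Theorem 1.

For part 2, $\Psi$ is Lipschitz and $B$ contributes $O(b^2)=o(n^{-1/2})$ to (3). This gives the expression for $n^{1/2}\Lambda_n(0)$. The $\pi$ coordinate $k_\pi=(a/h+a^*/h^*)/\pi_0$ of $k$ is positive. If $\mathcal Z$ has positive measure, the $\pi$ coordinate of $\Delta_n$ is therefore at least $b^{-1/2}/C$. So $\Delta_n\to0$ forces $f>0$ almost everywhere, and (5) and Remark 1 give efficiency.

For any $\gamma>0$, with $z=u/(\omega\sigma)>0$,

$$\sigma\Psi(z)=\omega^\gamma\sigma^{1+\gamma}u^{-\gamma}\,z^\gamma\Psi(z).\tag{17}$$

The function $z^\gamma\Psi(z)$ is bounded and tends to zero at infinity. For $\gamma=\beta/(1-\beta)$, the factor $b^{-1/2}\omega^\gamma$ is constant. Thus (6) implies $\Delta_n\to0$ by dominated convergence.

In part 3, $B_0=0$, and the $\pi$ coordinate of $\Lambda(0)$ is negative. Hence $t_*\ne0$. On $\mathcal Z$ we have $u'=(u')^*=0$, so the $\mu$ coordinate of $k$ vanishes there. In model (2), $Jt_*$ is therefore a negative multiple of $\mathbf e_\pi$, which gives the stated sign. ■

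**Proof of Theorem 3.** Now $\lambda_n$ exceeds $n^{-1/2}$ by a power of $n$, and $b\le\omega$. Lemmas 3 and 4, together with (4), give w.o.p.

$$\partial_\mu M(\theta)=2W(\theta)-c_n+\tilde O(n^{-1/2})\quad\text{on }\mathcal N,\tag{18}$$

where $c_n=\mathbf e_\mu^T\Lambda_n(0)/2$ is nonrandom.

*Step 1: $W$ is nearly constant on $\mathcal N$.* Fix $x$, put $s_1=s(x)$ and $s_2=s^*(x)$, and pass from $\theta_0$ to $\theta$ in the two-point problem at $x$. Then $g_1$ is unchanged, and $a_1^{1/2}$, $a_2^{1/2}$ and $g_2^{1/2}$ change by $\tilde O(\omega n^{-\epsilon_0})$, where $\epsilon_0=\min(\beta/2,1/2-\beta)$. Let $\epsilon=\alpha\epsilon_0/3$. We claim that $r_1$ changes by $\tilde O(\omega n^{-\epsilon})$. There are three cases.

- Suppose $s_1\ge n^\epsilon\omega$. By (10), $2s_1r_1=g_1-a_1-\bar v_++\tilde O(\omega^2)$. Both $a_1$ and $\bar v$ change by $\tilde O(s_1\omega n^{-\epsilon_0})$, because $s_1^2(s_2+\omega)/(s_1^2+s_2^2)\le2s_1$.
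- Suppose $s_1<n^\epsilon\omega$ and $s_2\ge n^{2\epsilon}\omega$. Then $r_2(p_1/p_2)^{1/2}=\tilde O(\omega n^{-\epsilon})$. Considering $v=0$ and $v>0$ in (9) gives $r_1=\min(0,g_1^{1/2}-a_1^{1/2})+\tilde O(\omega n^{-\epsilon})$.
- Otherwise, apply (11) with $S=\tilde O(n^{2\epsilon}\omega)$.

This proves the claim. Apply Lemma 2 to $(r_\theta-r_{\theta_0})e'$ on a grid, and use Lemma 4(a) and (11). We obtain, w.o.p.,

$$\sup_{\mathcal N}|W(\theta)-W(\theta_0)|=\tilde O(\omega^2+n^{-\epsilon}\lambda_n).\tag{19}$$

*Step 2: $W(\theta_0)$ does not concentrate.* We now use the original sample. Choose a nondegenerate compact interval $Q\subset(\mu_0,\infty)$ on which $u>0$. Let $Q_b$ be $Q$ shortened by $b$ at each end. Let $\mathcal G$ record the indices and values of the observations outside $Q$.

At distance more than $b$ from $Q\cup Q^*$, the function $r_{\theta_0}e'$ is $\mathcal G$-measurable. The boundary strips contribute $\tilde O(\omega^2)$ to $W(\theta_0)$. On $Q_b\cup Q_b^*$ we have $\bar v>0$ w.o.p., so (10) gives

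$$r_{\theta_0}=\frac{he-ss^*e^*}{\bar h}+\tilde O(\omega^2).$$

Integration by parts shows that the term $hee'/\bar h$ contributes $\tilde O(\omega^2)$. It also shows that the cross terms on $Q_b$ and $Q_b^*$ add up to

$$2\int_{Q_b}\frac{ss^*}{\bar h}\,e\,(e^*)'+\tilde O(\omega^2).$$

On these intervals, $e=\varepsilon/(2s)+\tilde O(\omega^2)$ and $e'=\varepsilon'/(2s)+\tilde O(\omega^2/b)$. Consequently, w.o.p.,

$$W(\theta_0)=\frac1n\sum_{X_i\in Q}\chi(X_i)+T_n+\tilde O(\omega^3/b),\qquad \chi=K_b*\frac{1_{Q_b}(\varepsilon^*)'}{2\bar h},\tag{20}$$

where $T_n$ and $\chi$ are $\mathcal G$-measurable and $\chi=\tilde O(\omega/b)$. The error $\omega^3/b=\lambda_n(nb^2)^{-1/2}$ is smaller than $\lambda_n$ by a power of $n$.

At each interior point $x$ of $Q$, the Lindeberg theorem shows that $b\chi(x)/\omega$ has a centred normal limit with variance $h^*\|K*K'\|^2/(4\bar h^2)>0$. The limits at distinct points are independent. Computing first and second moments, we find that the Lebesgue measures of

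$$\{x\in Q:\chi(x)\ge\omega/b\}\quad\text{and}\quad\{x\in Q:\chi(x)\le0\}$$

converge in probability to positive constants.

So, with probability tending to one, the summands in (20) are conditionally i.i.d. given $\mathcal G$, their number is of order $n$, and their variance is at least $\omega^2/(Cb^2)$. By the Berry–Esseen theorem, the first term of (20) is then conditionally within Kolmogorov distance $\tilde O(n^{-1/2})$ of a normal law with standard deviation at least $\lambda_n/C$. Hence

$$P\{|2W(\theta_0)-c_n|\le\lambda_n/\log n\}\to0.\tag{21}$$

*Step 3.* By (18), (19) and (21), with probability tending to one, $\partial_\mu M$ has constant sign on $\mathcal N$ and modulus at least $\lambda_n/(2\log n)$. Suppose that $|\hat\theta-\theta_0|\le An^{-1/2}$ for a fixed $A$. Then moving the $\mu$ coordinate of $\check\theta$ by $n^{-1/2}$ in the appropriate direction stays within $\mathcal N$ and reduces $M$ by more than $n^{-1}$. This contradicts Lemma 5. ■

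**Proof of Theorem 4.** Apart from the consistency step in Lemma 5, the proofs of (5) and of the sufficiency of (6) use only (C3), (C4) and the following properties of $a_\theta$. It is positive and proportional to $\pi$, it satisfies the bounds of (C2) in $(x,\theta)$, and $h-a_{\theta_0}$ is nonnegative and symmetric about $\mu_0$. In particular, those proofs allow $a_\theta$ to depend on $\mu$.

The family $\tilde a_\theta=a_\theta^2/(a_\theta+a_\theta^\mu)$ has these properties. Consistency follows from $|\tilde\theta-\hat\theta|\le1/\log n$. W.o.p. this restriction admits all the comparison densities used in Lemma 5.

Since $a_\theta-\tilde a_\theta$ is symmetric about $\mu$, the quantities $D$, $J$ and $\psi$ are unchanged. The function $u$ is replaced by

$$\tilde u=u+\frac{aa^*}{a+a^*}\ge\tfrac12\min(h,h^*)\ge m/2.$$

Thus $\tilde u>0$, and the integrand in (6) is at most $C(1+|x|)^Cm^{(1-\gamma)/2}$. This is integrable because $\gamma<1$. The centring is therefore $o(n^{-1/2})$, and (5) gives the result. ■

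**Proof of Corollary 1.** Condition (C2) is immediate. Condition (C3) holds because the terms of $D$ are independent polynomial multiples of normal densities centred at the distinct points $0$, $\mu_0$ and $2\mu_0$.

For (C1), suppose that $h-a_\theta$ is symmetric about $\mu$. Distinct normal densities are linearly independent, so the reflection permutes the terms of $h-a_\theta$. Either $a_\theta=a$ and $\mu=\mu_0$, or $\mu=\mu_0/2$ and $a-a_\theta=(1-\pi_0)f$. The second alternative requires $\kappa=1$ and $\pi=2\pi_0-1>0$, which is excluded.

Theorem 3 covers $\beta>1/3$, so let $\beta<1/3$. Note that $m\asymp u+\min(a,a^*)$. If $\kappa\ge1$, then $m\le Cu$ and (6) holds.

If $\kappa<1$, then for $y=x-\mu_0>0$,

$$m\asymp\exp\{-(y+|\mu_0|)^2/(2\xi_0^2)\},\qquad u\asymp\exp\{-y^2/(2\kappa\xi_0^2)\},\qquad k_\pi\asymp1.$$

The integral in (6) is then finite for every $\gamma\le\gamma_0:=\kappa/(2-\kappa)$. At $\gamma=\gamma_0$, the quadratic terms in the exponent cancel and a negative linear term remains. The inequality $\beta/(1-\beta)\le\gamma_0$ is equivalent to $\kappa\ge2\beta$, so Theorem 2 gives efficiency in that case.

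Let $\kappa<2\beta$. By (17), $|\Delta_n|\le Cb^{-1/2}\omega^{\gamma_0}$. For the lower bound, choose $y_n$ with $y_n^2\sim4\gamma_0\xi_0^2\log(1/\omega)$ such that $u\le\omega\sigma$ for $y\in[y_n,y_n+1]$. On this interval, $\sigma=\omega^{\gamma_0+o(1)}$ and $\Psi\{u/(\omega\sigma)\}\ge\Psi(1)$. The $\pi$ coordinate of $\Delta_n$ is thus at least $b^{-1/2}\omega^{\gamma_0+o(1)}$. By Theorem 2,

$$|\delta_n|=\omega^{1+\gamma_0+o(1)}=n^{-(1-\beta)/(2-\kappa)+o(1)}.$$

This exceeds $n^{-1/2}$ by a power of $n$, and Theorem 1 completes the proof. ■

**Proof of Corollary 2.** Condition (C2) is immediate. Suppose that $h-a_\theta$ is symmetric about $\mu$. Then the analytic function $a-a_\theta$ is symmetric about $\mu$ outside a compact set, and hence everywhere. So $u$ is symmetric about $\mu$, which gives $\mu=\mu_0$. The integrable function $a-a_\theta$ is now symmetric about both $0$ and $\mu_0$, so it is periodic and therefore zero. This proves (C1).

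In a vanishing linear combination of the coordinates of $D$, the analytic part vanishes outside a compact set, and hence everywhere. Its coefficients are thus zero, and then so is the coefficient of $u'$. This proves (C3), and Theorem 2(3) applies. ■
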